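# The Generalized Split Common Fixed Point Problem under a Pointwise Condition: Strong Convergence with Arbitrarily Slowly Growing Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an explicit algorithm for the generalized split common fixed point problem (GSCFPP) in Hilbert spaces. It converges strongly for all sequences of nonexpansive operators, or of demicontractive operators with a common known constant, for which the problem has a solution. The limit is the usual viscosity solution under a pointwise condition (P), which replaces the conditions (R) and (Z). Each operator is evaluated once, and the number of stored vectors may tend to infinity as slowly as one wishes. In infinite dimensions this is optimal among deterministic one-pass methods built from operator evaluations, linear combinations and inner products. With bounded memory, no such method converges even weakly to a solution of every consistent problem satisfying (P).

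## 1. Introduction

In what follows, $A$ is a bounded linear operator between real Hilbert spaces $H_1$ and $H_2$. The split feasibility problem [1] asks for a point of a closed convex set whose image under $A$ lies in a second such set. Its multiple-set version appeared in [2]. Censor and Segal [3] replaced the sets by the fixed point sets of finitely many operators, and Wang and Xu [4] solved the resulting problem by a cyclic method.

Zhang [5] considered infinitely many operators $U_n:H_1\to H_1$ and $T_n:H_2\to H_2$. The resulting GSCFPP asks for a point of
$$\Omega=\Big\{x\in\bigcap_{n=1}^\infty \operatorname{Fix}(U_n):\ Ax\in\bigcap_{n=1}^\infty \operatorname{Fix}(T_n)\Big\}.\tag{1.1}$$
Given a contraction $f$, the algorithm of [5] is
$$y_n=x_n-\gamma(1-\lambda_n)A^*(I-T_n)Ax_n,\qquad x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nU_ny_n.\tag{1.2}$$
By [5, Theorem 3.3], it converges strongly to the point $w=P_\Omega f(w)$. The hypotheses are that $\Omega\ne\emptyset$, that both sequences consist of nonexpansive operators and satisfy the conditions (R) and (Z) recalled below, that $0<\gamma<1/\|A\|^2$, and five conditions on the other parameters. The condition (Z) is restrictive. It already fails when two operators with different fixed point sets alternate.

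Related work follows two lines. The first uses explicit steps and a fixed number of stored vectors. Aoyama, Kimura and Kohsaka [6] and Aoyama and Kohsaka [7] treat Halpern and viscosity iterations for sequences of strongly quasinonexpansive type without (R), but with (Z). Haugazeau's method [8–10] and recent methods for infinitely many operators [11] also rely on a hypothesis that controls weak cluster points, such as bounded gaps between the uses of each operator.

The second line is the shrinking projection method of Takahashi, Takeuchi and Kubota [12]. Kimura and Nakajo [13] gave a viscosity version, and split problems are treated in [14]. This method needs a hypothesis only on strong limits, such as the condition (P) below. However, it keeps every half-space it has generated. Its $n$th step stores on the order of $n$ vectors and solves a quadratic program with as many constraints.

We determine how much memory is needed to work under (P) alone.

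* Theorem 3.3 reaches the same point $w$ as (1.2), with one evaluation of $U_n$, $T_n$, $A$ and $A^*$ per step. The condition (R) is dropped, (Z) is weakened to (P), and $\|A\|$ is not used. A step consists of a bounded number of vector operations in closed form. The memory may grow arbitrarily slowly, and for constant $f$ the residuals remain square summable however slowly it grows.
* Theorem 3.10 shows that, in infinite dimensions, the memory must grow for every method in the deterministic one-pass class of Definition 3.6, even if (R) is assumed. The class contains (1.2), its inertial and self-adaptive variants, and Haugazeau's method. So a change of algorithm is unavoidable.

The algorithm has several known ingredients. Its basic step is Haugazeau's [8, 9]. Compressing many cuts into one is familiar from bundle methods [15], revisiting constraints with bounded gaps is the admissible control of [10], and half-spaces like our $D_n(x)$ underlie the extrapolated Landweber step [16]. Identifying the limit through an intersection of cuts is the idea of [12, 13]. Our modification is to save the compressed cut at sparse times and to revisit the saved cuts.

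The lower bound is an adversary argument in the tradition of [17]. Memory lower bounds such as [18] count bits and queries in finite dimensions, whereas ours concerns convergence itself. We know of no earlier result of this kind.

## 2. Preliminaries

Let $H$ be a real Hilbert space. The arrows $\to$ and $\rightharpoonup$ denote strong and weak convergence. The metric projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive, and a point $x\in C$ equals $P_Cu$ if and only if
$$C\subset Q(u,x):=\{z:\langle u-x,z-x\rangle\le0\}.\tag{2.1}$$
In particular $x=P_{Q(u,x)}u$. Expanding a square gives
$$z\in Q(u,x)\iff\|x-u\|^2+\|z-x\|^2\le\|z-u\|^2.\tag{2.2}$$
If $f$ is a contraction, then so is $P_Cf$, which therefore has a unique fixed point.

Let $\kappa<1$ and $\mu=(1-\kappa)/2$. An operator $T:H\to H$ is *$\kappa$-demicontractive* if
$$\langle x-Tx,x-p\rangle\ge\mu\|x-Tx\|^2\qquad(x\in H,\ p\in\operatorname{Fix}(T)).\tag{2.3}$$
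Nonexpansive and quasinonexpansive operators satisfy (2.3) with $\mu=1/2$.

For a sequence $\{T_n\}$ of operators on $H$ we consider three conditions.

* **(R)** $\sup_{y\in B}\|T_{n+1}y-T_ny\|\to0$ for every nonempty bounded set $B$.
* **(Z)** If $\{z_n\}$ is bounded and $z_n-T_nz_n\to0$, then all weak cluster points of $\{z_n\}$ lie in $\bigcap_n\operatorname{Fix}(T_n)$.
* **(P)** If $z_n\to z$ and $z_n-T_nz_n\to0$, then $z\in\bigcap_n\operatorname{Fix}(T_n)$.

Clearly (Z) implies (P). For nonexpansive operators, (P) says only that a point $z$ with $T_nz\to z$ is a common fixed point.

A *half-space* is a set $\{z:\langle g,z\rangle\le t\}$, where $g=0$ is allowed. For a half-space $G$ that meets $Q(u,x)$, put
$$\Lambda(u,x,G)=P_{Q(u,x)\cap G}\,u.$$
This point equals $x$ if $x\in G$. Otherwise it is given by Haugazeau's formula.

**Lemma 2.1** (see [8, 9]). *Let $G$ be a nonempty half-space, $x\notin G$ and $y=P_Gx$. Put $a=\|u-x\|^2$, $b=\langle u-x,x-y\rangle$, $c=\|x-y\|^2$ and $\Delta=ac-b^2$. Then $Q(u,x)\cap G$ is empty exactly when $\Delta=0$ and $b<0$. In the other cases,*
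$$\Lambda(u,x,G)=\begin{cases}y,&\Delta=0,\ b\ge0,\\ u+(1+b/c)(y-x),&\Delta>0,\ bc\ge\Delta,\\ x+(c/\Delta)\big(b(u-x)+a(y-x)\big),&\Delta>0,\ bc<\Delta.\end{cases}$$

By (2.1) and (2.2), the point $x^+=\Lambda(u,x,G)$ satisfies
$$x^+\in G,\qquad Q(u,x)\cap G\subset Q(u,x^+),\qquad\|x-u\|^2+\|x^+-x\|^2\le\|x^+-u\|^2.\tag{2.4}$$

**Lemma 2.2** (Mazur). *If $h_i\rightharpoonup h$, then $h$ lies in the norm closure of the convex hull of $\{h_i\}$.*

## 3. Main Results

We begin by describing $\Omega$ through half-spaces.

**Lemma 3.1.** *Let all $U_n$ and $T_n$ be $\kappa$-demicontractive. For $x\in H_1$ define*
$$\begin{aligned}C_n(x)&=\{z:\langle (I-U_n)x,\,x-z\rangle\ge\mu\|(I-U_n)x\|^2\},\\ D_n(x)&=\{z:\langle A^*(I-T_n)Ax,\,x-z\rangle\ge\mu\|(I-T_n)Ax\|^2\}.\end{aligned}$$
*Then $\Omega=\bigcap_{n,x}\big(C_n(x)\cap D_n(x)\big)$, so $\Omega$ is closed and convex. Moreover, for $z\in C_n(x)$ and $y\in D_n(x)$,*
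$$\mu\|(I-U_n)x\|\le\|x-z\|,\qquad\mu\|(I-T_n)Ax\|\le\|A\|\,\|x-y\|.\tag{3.1}$$

*Proof.* By (2.3), all these half-spaces contain $\Omega$. The Cauchy–Schwarz inequality gives (3.1). If $x\in C_n(x)\cap D_n(x)$ for every $n$, then (3.1) shows that $x\in\Omega$. ∎

We now define the iteration. Fix integers $1=n_1<n_2<\cdots$ with $n_{k+1}-n_k\to\infty$, and call $I_k=\{n:n_k\le n<n_{k+1}\}$ the $k$th *epoch*. Let $j(n)$ be the positive integer $j$ for which $n\equiv2^{j-1}\pmod{2^j}$.

Let $f:H_1\to H_1$ be a contraction with coefficient $\rho\in[0,1)$. Take any $c_1\in H_1$ and put $G_1=H_1$. The $k$th epoch starts with
$$u_k=f(c_k),\qquad x_{n_k}=P_{G_k}u_k.\tag{3.2}$$
For $n\in I_k$, given half-spaces $C_n$ and $D_n$ that may depend on the iterates, compute
$$y_n=\Lambda(u_k,x_n,D_n),\qquad z_n=\Lambda(u_k,y_n,C_n),\qquad v_n=\Lambda(u_k,z_n,G_{\min\{j(n),k\}}).\tag{3.3}$$
If $n+1\in I_k$, put $x_{n+1}=v_n$. Otherwise close the epoch by setting
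$$c_{k+1}=v_n,\qquad G_{k+1}=Q(u_k,c_{k+1}).\tag{3.4}$$
The iteration *stops* if one of the intersections in (3.3) is empty. The sets $C_n$ and $D_n$ are discarded after use, so only one half-space per epoch is saved.

**Theorem 3.2.** *Let $\Gamma$ be a possibly empty set contained in every $C_n$ and $D_n$, and put*
$$s_n=\|y_n-x_n\|^2+\|z_n-y_n\|^2+\|v_n-z_n\|^2.$$

(i) *If $\Gamma\ne\emptyset$, then (3.2)–(3.4) never stops and $\{c_k\}$ is bounded. If also $f\equiv u$, then $\sum_ns_n\le\operatorname{dist}(u,\Gamma)^2$.*

(ii) *If the iteration never stops and $\{c_k\}$ is bounded, then $\sum_{n\in I_k}s_n\to0$, and $\{x_n\}$ converges strongly to a point $x^*$ such that $\langle f(x^*)-x^*,p-x^*\rangle\le0$ for all $p\in\Gamma$.*

*Proof.* By (2.4), the distance to $u_k$ does not decrease during the $k$th epoch. More precisely,
$$\|x_{n_k}-u_k\|\le\|x_n-u_k\|\le\|c_{k+1}-u_k\|\qquad(n\in I_k),\tag{3.5}$$
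$$\sum_{n\in I_k}s_n\le\|c_{k+1}-u_k\|^2-\|x_{n_k}-u_k\|^2.\tag{3.6}$$
The argument has five steps.

*Step 1. Assertion (i) holds.*

Let $p\in\Gamma$ and suppose that $p\in G_k$, as is true for $k=1$. Then $p\in Q(u_k,x_{n_k})$ by (2.1). By (2.4) and induction, $p$ lies in every intersection formed in the $k$th epoch, and $p\in G_{k+1}$. So the iteration never stops, and $\Gamma\subset G_k$ for all $k$. By (2.2),
$$\|c_{k+1}-u_k\|^2+\|c_{k+1}-p\|^2\le\|u_k-p\|^2.\tag{3.7}$$
Hence $\|c_{k+1}-p\|\le\rho\|c_k-p\|+\|f(p)-p\|$, and $\{c_k\}$ is bounded.

If $f\equiv u$, then $x_{n_k}=c_k$ for $k\ge2$. The inequalities (3.6) telescope, and (3.7) gives $\sum_ns_n\le\|u-p\|^2$.

From now on we assume the hypotheses of (ii). Then $\{u_k\}$ is bounded, and so is $\{x_n\}$ by (3.5). Put
$$G=\bigcap_kG_k,\qquad t_n=s_n+\|x_{n+1}-x_n\|^2.$$
We have $\Gamma\subset G$. Also $\|v_n-x_n\|^2\le3s_n$, so $t_n\le4s_n$ unless $n$ is the last index of an epoch.

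*Step 2. If $m_i\to\infty$ and $t_{m_i+l}\to0$ for each $l\ge0$, then all weak cluster points of $\{x_{m_i}\}$ lie in $G$.*

Fix $j$. There is $q_i\in[m_i,m_i+2^j)$ with $j(q_i)=j$. For large $i$ we have $q_i\ge n_j$, and therefore $v_{q_i}\in G_j$. The hypothesis gives $v_{q_i}-x_{m_i}\to0$. Since $G_j$ is weakly closed, it contains every weak cluster point of $\{x_{m_i}\}$.

*Step 3. There are $m_k\in I_k$ such that all weak cluster points of $\{x_{m_k}\}$ lie in $G$.*

By (3.6), the sums $\sum_{n\in I_k}s_n$ are bounded by a constant $K$. Let $\ell_k=\lfloor(n_{k+1}-n_k-1)^{1/2}\rfloor$, so that $\ell_k\to\infty$. The epoch $I_k$ without its last index contains $\ell_k$ disjoint intervals of $\ell_k$ integers. For large $k$, one of them satisfies $\sum t_n\le4K/\ell_k$. Let $m_k$ be its first index and apply Step 2.

In particular $G\neq\emptyset$. Let $x^*$ be the fixed point of $P_Gf$. Since $\Gamma\subset G$, the inequality in (ii) follows from (2.1).

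*Step 4. $c_k\to x^*$.*

Using $x^*\in G_{k+1}$, (2.2) and (3.5), we obtain
$$\begin{aligned}\|c_{k+1}-x^*\|^2&\le\|x^*-u_k\|^2-\|x_{m_k}-u_k\|^2\\&=2\langle u_k-x^*,x_{m_k}-x^*\rangle-\|x_{m_k}-x^*\|^2\\&\le\|u_k-f(x^*)\|^2+2\langle f(x^*)-x^*,x_{m_k}-x^*\rangle.\end{aligned}$$
The first term on the right is at most $\rho^2\|c_k-x^*\|^2$. The second has nonpositive upper limit by Step 3 and (2.1). Thus the finite number $\limsup_k\|c_k-x^*\|^2$ is at most $\rho^2$ times itself, and so it is zero.

*Step 5. $x_n\to x^*$.*

Put $u^*=f(x^*)$ and $d=\|x^*-u^*\|=\operatorname{dist}(u^*,G)$. By Step 4, $u_k\to u^*$. Since $c_k=P_{G_k}u_{k-1}$,
$$\|x_{n_k}-c_k\|\le\|u_k-u_{k-1}\|\to0.\tag{3.8}$$
Both outer terms of (3.5) therefore tend to $d$. Hence $\|x_n-u^*\|\to d$, and $\sum_{n\in I_k}s_n\to0$ by (3.6). Together with (3.8), this gives $t_n\to0$.

By Step 2, every weak cluster point of $\{x_n\}$ lies in $G$. Its distance from $u^*$ is at most $d$, so it equals $P_Gu^*=x^*$. Thus $x_n-u^*\rightharpoonup x^*-u^*$ with convergence of the norms, and $x_n\to x^*$. ∎

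We apply this to the half-spaces of Lemma 3.1. Write $k(n)$ for the number of the epoch containing $n$, and define the residual $r_n\geq0$ by
$$r_n^2=\|x_n-U_nx_n\|^2+\|Ax_n-T_nAx_n\|^2.$$

**Theorem 3.3.** *Let all $U_n$ and $T_n$ be $\kappa$-demicontractive, for instance nonexpansive with $\kappa=0$. Let $f$ be a contraction, and run (3.2)–(3.4) with $C_n=C_n(x_n)$ and $D_n=D_n(x_n)$.*

(i) *If $\Omega\ne\emptyset$, then the iteration never stops, $\{x_n\}$ converges strongly, $r_n\to0$, and $\sum_{n\le N}r_n^2=o(k(N))$. If also $f\equiv u$, then*
$$\sum_{n=1}^\infty r_n^2\le\frac{2+\|A\|^2}{\mu^2}\operatorname{dist}(u,\Omega)^2.$$

(ii) *If $\Omega\ne\emptyset$ and both $\{U_n\}$ and $\{T_n\}$ satisfy (P), then the limit is the unique point $w=P_\Omega f(w)$.*

(iii) *If $\Omega=\emptyset$ and both sequences satisfy (P), then the iteration stops or $\{c_k\}$ is unbounded.*

*Proof.* By Lemma 3.1, we may take $\Gamma=\Omega$ in Theorem 3.2. Since $y_n\in D_n$ and $z_n\in C_n$, (3.1) gives
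$$\mu^2r_n^2\le\|z_n-x_n\|^2+\|A\|^2\|y_n-x_n\|^2\le(2+\|A\|^2)s_n.$$
Assertion (i) now follows from Theorem 3.2.

Next assume (P), and suppose only that the iteration never stops and that $\{c_k\}$ is bounded. Then $x_n\to x^*$, $Ax_n\to Ax^*$ and $r_n\to0$, so (P) gives $x^*\in\Omega$. This proves (iii). The inequality in Theorem 3.2(ii) and (2.1) give $x^*=P_\Omega f(x^*)$, which proves (ii). ∎

**Corollary 3.4.** *Let two finite or countable families of nonexpansive operators define a GSCFPP with $\Omega\ne\emptyset$. List them as $\{U_n\}$ and $\{T_n\}$ in any order in which each operator occurs infinitely often, with no restriction on the gaps. Then the sequence of Theorem 3.3 converges strongly to $w=P_\Omega f(w)$.*

*Proof.* To verify (P), pass to the limit along the indices at which a given operator occurs. ∎

**Remark 3.5.** To begin a step $n\in I_k$, the algorithm needs only $k+1$ vectors, besides scalars. These are $x_n$, $u_k$ and the normals of $G_2,\dots,G_k$. The epochs may be as long as we like.

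Square summability in Theorem 3.3(i) cannot be improved. Take $A=0$, $T_n=I$ and $f=0$. Let $U_n$ project onto $\{x:\langle x,e_n\rangle=\delta_n\}$, where $\{e_n\}$ is orthonormal and $\{\delta_n\}\in\ell^2$ is arbitrary. Then $x_n\in\operatorname{span}\{e_1,\dots,e_{n-1}\}$, so $r_n=|\delta_n|$.

We turn to the question of whether the memory has to grow.

**Definition 3.6.** Let $m:\mathbb N\to\mathbb N$. A *one-pass method with memory $m$* starts from finitely many vectors fixed in advance and works in stages. In stage $n$ it performs finitely many operations on the vectors it holds. Each operation forms a linear combination, computes an inner product, or applies one of $U_n,T_n,A,A^*,f$. The method then outputs one of its vectors $x_n\in H_1$ and discards all but at most $m(n)$ vectors.

All decisions and coefficients are arbitrary deterministic functions of the record of earlier operations and computed inner products. They may also depend on $n$, $\|A\|$ and $\rho$. There is no limit on scalar memory or on the working space within a stage.

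Algorithm (1.2) has memory $1$, and the algorithm of Theorem 3.3 has memory $k(n+1)+1$. A method of this kind cannot detect a reflection of its future data that fixes its stored vectors. The next three lemmas show that, when the memory is bounded, such reflections can accumulate to a substantial motion.

Let $\mathcal F=\{F_n\}$ be a sequence of subspaces of $H$. A *chain* on an integer interval $[N,N']$ is a family $h_N,\dots,h_{N'}$ with $h_n\perp F_n$. Its *sum* is $h_N+\dots+h_{N'}$, and its *height* is the largest norm of its partial sums. Chains on successive disjoint intervals can be concatenated by filling the gaps with zeros.

Call $h$ *reachable* if there is a constant $K$ such that, for all $N$ and $\varepsilon>0$, some chain starting after $N$ has height at most $K$ and sum within $\varepsilon$ of $h$. Let $L(\mathcal F)$ be the set of reachable vectors.

**Lemma 3.7.** *Suppose that $\dim F_n\le d$ for all $n$, and let $L=L(\mathcal F)$.*

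(a) *$L$ is a closed subspace, and for $h\in L$ any $K>\|h\|$ can be used.*

(b) *If chains of bounded heights start at times tending to infinity, then all weak cluster points of their sums lie in $L$.*

(c) *$\dim L^\perp\le d$.*

(d) *For all $N$ and $\varepsilon>0$ there is $N'$ such that every $h\in L$ is within $\varepsilon\|h\|$ of the sum of a chain on $[N,N']$ of height at most $3\|h\|$.*

*Proof.* (a) Scaling and concatenation show that $L$ is a subspace. Let $h$ be reachable with constant $K_0$. Take $q$ successive chains for $h$ with error $\varepsilon$, multiply them by $1/q$, and concatenate them. The sum is within $\varepsilon$ of $h$, and the height is at most $\|h\|+\varepsilon+K_0/q$. So any $K>\|h\|$ can be used. Consequently, a vector $h$ in the closure of $L$ is reachable with constant $\|h\|+1$.

(b) Given a weak cluster point $h$ and a time $N$, choose chains on successive disjoint intervals after $N$ whose sums converge weakly to $h$. By Lemma 2.2, a convex combination of the sums is as close to $h$ as we wish. Scale the chains by these coefficients and concatenate them. The height bound is preserved.

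(c) Suppose that $L^\perp$ contains a subspace $X$ of dimension $d+1$. Choose unit vectors $h_n\in X\cap F_n^\perp$. Each is a chain with one term. By (b), a norm cluster point of $\{h_n\}$ is a unit vector of $X\cap L$, which is impossible.

(d) We may assume $\|h\|=1$. The space $X=(F_N+L^\perp)\cap L$ is finite-dimensional, and $L$ is the orthogonal sum of $X$ and $(F_N+L^\perp)^\perp$. Take a finite $\varepsilon/2$-net in the unit ball of $X$. For each net point, fix a chain starting after $N$ with height at most $2$ and error at most $\varepsilon/2$. Let $N'$ exceed the last indices of these chains.

Write $h=h'+h''$ with $h'\in X$ and $h''\perp F_N+L^\perp$. Use $h''$ at time $N$, followed by the chain of a net point within $\varepsilon/2$ of $h'$. ∎

**Lemma 3.8.** *Let $Y_k$ be subspaces with $\dim Y_k\le d$. Let $b_k\perp Y_k$ be unit vectors, and let $\xi_k\in Y_k$ satisfy $\|\xi_k\|\le1$. If $\sum_k|\langle b_k,\xi_{k+1}\rangle|=\infty$, then $\dim L(\{Y_k\})^\perp\le d-1$.*

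*Proof.* Put $L=L(\{Y_k\})$ and $Y=L^\perp$. By Lemma 3.7(c), it suffices to rule out $\dim Y=d$. Suppose that this holds.

For $z\in Y$, the weak cluster points of $z-P_{Y_k}z$ lie in $L$ by Lemma 3.7(b). Hence
$$\|z-P_{Y_k}z\|^2=\langle z-P_{Y_k}z,z\rangle\to0.$$
As $Y$ is finite-dimensional, for large $k$ we have $\|P_{Y_k}z\|\ge\|z\|/2$ for all $z\in Y$. Since $\dim Y_k\le\dim Y$, the map $P_{Y_k}:Y\to Y_k$ is then bijective.

For large $k$ there is therefore $p_k\in Y$ with $p_k-b_k\perp Y_{k+1}$ and $\|p_k\|\le2$. From $\langle p_k,\xi_{k+1}\rangle=\langle b_k,\xi_{k+1}\rangle$ we get $\sum_k\|p_k\|=\infty$. So some vector $z$ of an orthonormal basis of $Y$ satisfies $\sum_k|\langle p_k,z\rangle|=\infty$. After changing the signs of some pairs $(b_k,p_k)$, we may assume that $\langle p_k,z\rangle\ge0$ for all large $k$.

For large $N$, let $N'\geq N$ be the first index with $\|p_N+\dots+p_{N'}\|\ge1$. Define
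$$h_N=b_N,\qquad h_k=(p_{k-1}-b_{k-1})+b_k\quad(N<k\le N'),\qquad h_{N'+1}=p_{N'}-b_{N'}.$$
This is a chain for $\{Y_k\}$. Its partial sum at time $k\le N'$ is $p_N+\dots+p_{k-1}+b_k$, of norm at most $2$. Its sum $p_N+\dots+p_{N'}$ lies in $Y$ and has norm between $1$ and $3$.

As $N\to\infty$, these sums have a nonzero norm cluster point in $Y$. By Lemma 3.7(b) it also lies in $L$, a contradiction. ∎

Now let $H$ be infinite-dimensional, and fix a unit vector $w$. For a finite or infinite sequence $\sigma$ of nonzero vectors, let $S(\sigma)$ be its closed linear span and put $\xi(\sigma)=P_{S(\sigma)}w$. An infinite sequence is *recurrent* if each of its terms occurs infinitely often.

**Lemma 3.9.** *Assign to every finite sequence $\sigma$ of nonzero vectors a subspace $F(\sigma)$ of dimension at most $d_0$. For $\omega=(a_1,a_2,\dots)$ put $L(\omega)=L(\{F(a_1,\dots,a_n)\}_n)$. Let $0<\varepsilon\le1/2$, and let $\sigma_0$ be a nonempty finite sequence of nonzero vectors orthogonal to $w$. Then $\sigma_0$ has a recurrent extension $\omega$ with*
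$$\|\xi(\omega)\|<\varepsilon,\qquad\xi(\omega)\notin L(\omega)^\perp.$$

*Proof.* Suppose that there is no such extension. All sequences below extend $\sigma_0$. Consider the following statement.

$(\mathrm S_d)$ *If $\sigma$ is finite and $\|\xi(\sigma)\|^2<\theta\le\varepsilon^2$, then $\sigma$ has a recurrent extension $\omega$ with $\|\xi(\omega)\|^2<\theta$ and $\dim L(\omega)^\perp\le d$.*

Repeating $\sigma$ periodically and using Lemma 3.7(c) proves $(\mathrm S_{d_0})$. The statement $(\mathrm S_{-1})$ is false, because it applies to $\sigma_0$. So we reach a contradiction once we show that $(\mathrm S_d)$ implies $(\mathrm S_{d-1})$.

Assume $(\mathrm S_d)$, and let $\sigma$ and $\theta$ be given. Choose $\theta_1>\|\xi(\sigma)\|^2$ and numbers $\eta_k>0$ with
$$\sum_k\eta_k=\infty,\qquad\theta_1+\sum_k\eta_k^2<\theta.$$
Put $\theta_{k+1}=\theta_k+\eta_k^2$ and $\sigma_1=\sigma$.

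Suppose that a finite sequence $\sigma_k$ with $\|\xi(\sigma_k)\|^2<\theta_k$ has been constructed. Let $\omega_k$ be the extension given by $(\mathrm S_d)$ for $\sigma_k$ and $\theta_k$. Put $Y_k=L(\omega_k)^\perp$ and $\xi_k=\xi(\omega_k)$. Then $\dim Y_k\le d$, and $\xi_k\in Y_k$ by our supposition. Writing $|\cdot|$ for length, choose an initial segment $\tau_k$ of $\omega_k$ so long that:

* every term of $\sigma_k$ occurs again in $\tau_k$ after position $|\sigma_k|$;
* the conclusion of Lemma 3.7(d) holds for $L(\omega_k)$ on $J_k=[|\sigma_k|+1,|\tau_k|]$, with relative error $2^{-k}$.

Choose a unit vector $b_k$ orthogonal to the finite-dimensional space $Y_k+S(\tau_k)+\mathbb Rw$. Let $\sigma_{k+1}$ be $\tau_k$ followed by $a=b_k+\eta_kw$. We have $\operatorname{dist}(a,S(\tau_k))\ge1$ and $\langle a,w-\xi(\tau_k)\rangle=\eta_k(1-\|\xi(\tau_k)\|^2)$. Therefore
$$\|\xi(\sigma_{k+1})\|^2=\|\xi(\tau_k)\|^2+\frac{\langle a,w-\xi(\tau_k)\rangle^2}{\operatorname{dist}(a,S(\tau_k))^2}<\theta_k+\eta_k^2=\theta_{k+1},$$
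and the construction continues. Since $a$ is a term of $\omega_{k+1}$, it is orthogonal to $w-\xi_{k+1}$. This means that
$$\langle b_k,\xi_{k+1}\rangle=\eta_k(1-\|\xi_{k+1}\|^2)\ge\tfrac34\eta_k.$$
Lemma 3.8 now gives $\dim L(\{Y_k\})^\perp\le d-1$.

Let $\omega$ be the infinite sequence extending all $\sigma_k$. It is recurrent, and $\|\xi(\omega)\|^2=\lim_k\|\xi(\sigma_k)\|^2<\theta$. It remains to prove that $L(\{Y_k\})\subset L(\omega)$.

Let $h_N,\dots,h_{N'}$ be a chain for $\{Y_k\}$ of height at most $K$. Then $\|h_k\|\le2K$ and $h_k\in Y_k^\perp=L(\omega_k)$. Replace each $h_k$ by a chain on $J_k$ of height at most $6K$ whose sum is within $2^{1-k}K$ of $h_k$. These are chains for $\omega$ too, since $\omega$ and $\omega_k$ both begin with $\tau_k$. Their concatenation has height at most $9K$, and its sum is within $2^{2-N}K$ of $\sum_kh_k$. Letting $N\to\infty$ proves the inclusion, and hence $(\mathrm S_{d-1})$. ∎

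**Theorem 3.10.** *Let $H_1$ be infinite-dimensional and $0<\varepsilon\le1/2$. Consider any one-pass method with memory $m$, where $\liminf_nm(n)<\infty$. Take $A=0$, $T_n=I$ and $f=0$. There are affine nonexpansive operators $U_n$ and a unit vector $w$ such that:*

(i) *$\{U_n\}$ satisfies (R) and (P), and $\Omega=\{w\}$;*

(ii) *the outputs satisfy $\|x_n-w\|\ge1-\varepsilon$ for all $n$, and no subsequence of $\{x_n\}$ converges weakly to $w$.*

*Proof.* Write $H=H_1$. Since $A=0$, vectors of $H_2$ never interact with those of $H$, and we ignore them. Let $E_0$ be the span of the initial vectors, and choose a unit vector $w\perp E_0$.

*Step 1. We group the stages into blocks.*

Choose $M$ and $0=N_0<N_1<\cdots$ with $m(N_n)\le M$ and $N_n-N_{n-1}\ge2n$ for $n\geq1$. Block $n$ consists of the stages $N_{n-1}+1,\dots,N_n$. To closed affine subspaces $B_n$ containing $w$, associate the operators
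$$U_{N_{n-1}+l}=(1-t)I+tP_{B_n},\qquad t=\max\{0,\,1-|l-n|/n\},\tag{3.9}$$
for $1\le l\le N_n-N_{n-1}$. They are affine and nonexpansive, and they fix $w$. Block $n$ contains $P_{B_n}$ and ends with $I$. For every stage $i$ of block $n$ we have $\|U_{i+1}y-U_iy\|\le\|y-w\|/n$, so (R) holds.

*Step 2. We construct an auxiliary run.*

Given nonzero vectors $a_1,\dots,a_n$, run the method for $n$ blocks with the hyperplanes $B_i=w+a_i^\perp$. This is the beginning of a consistent problem satisfying (R) and (P), as one sees by repeating the hyperplanes periodically. Let $F(a_1,\dots,a_n)$ be the span of $w$ and the vectors retained after block $n$. Its dimension is at most $M+1$.

Apply Lemma 3.9 to a sequence $\sigma_0$ in $w^\perp$ whose span contains $E_0$. We obtain a recurrent sequence $\omega=(a_n)$. Put
$$S=S(\omega),\quad\xi=\xi(\omega),\quad F_0=E_0+\mathbb Rw,\quad F_n=F(a_1,\dots,a_n),\quad X_n=F_{n-1}+\mathbb Ra_n.$$
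An operator of block $n$ changes its argument by a multiple of $a_n$. So, in the run determined by $\omega$, all vectors formed in block $n$ lie in $X_n\cap S$. Also $X_n\subset S+\mathbb Rw$.

There is $h\in L(\omega)$ with $\langle h,\xi\rangle\ne0$. Concatenate chains of bounded heights for $h,-h,h,-h,\dots$, with summable errors. This gives vectors $h_n\perp F_n$ whose partial sums $g_n=\sum_{i<n}h_i$ satisfy
$$\sup_n\|g_n\|=:K<\infty,\qquad\langle g_n,w\rangle=0,\qquad\{\langle g_n,\xi\rangle\}\text{ does not converge}.\tag{3.10}$$

*Step 3. We construct isometries that the method cannot detect.*

Regard $H$ as a subspace of $H\oplus\mathbb R$, and put $e_n=\big(g_n,(K^2-\|g_n\|^2)^{1/2}\big)$. These vectors have equal norms, and $e_{n+1}-e_n\perp F_n$. Let $\Sigma_n$ be the reflection in $(e_{n+1}-e_n)^\perp$, or the identity if $e_{n+1}=e_n$. It interchanges $e_n$ and $e_{n+1}$ and fixes $F_n$ pointwise.

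Put $O_1=I$ and $O_{n+1}=O_n\Sigma_n$. Then $O_{n+1}=O_n$ on $F_n$ and $O_ne_n=e_1$. Hence
$$\langle O_nx,e_1\rangle=\langle x,g_n\rangle\qquad(x\in H).\tag{3.11}$$
Since $H$ is infinite-dimensional and $F_0$ is finite-dimensional, there is a surjective linear isometry $W:H\oplus(H\oplus\mathbb R)\to H$ with $W(x,x)=\sqrt2\,x$ for $x\in F_0$. Define linear isometries $V_n:H\to H$ by
$$V_nx=2^{-1/2}\,W(x,O_nx).\tag{3.12}$$
Then $V_1=I$ on $F_0$, and $V_{n+1}=V_n$ on $F_n$. In particular $V_nw=w$ for all $n$.

The operators of the theorem are those given by (3.9) for the finite-dimensional affine subspaces
$$B_n'=V_n\big(X_n\cap(w+a_n^\perp)\big),$$
each of which contains $w$.

*Step 4. Assertion (i) holds.*

Since block $n$ contains $P_{B_n'}$, it suffices to show that $\operatorname{dist}(z,B_n')\to0$ implies $z=w$.

Choose $p_n\in X_n\cap(w+a_n^\perp)$ with $V_np_n\to z$. By (3.12), both $\{p_n\}$ and $\{O_np_n\}$ converge. The limit $p$ of $\{p_n\}$ lies in the closed subspace $S+\mathbb Rw$. Since $\langle p_n-w,a_n\rangle=0$ and $\omega$ is recurrent, $p-w\perp S$. Consequently $p-w=c(w-\xi)$ for some real $c$.

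By (3.11), $\langle p_n,g_n\rangle$ converges. As $\{g_n\}$ is bounded, $\langle p,g_n\rangle=-c\langle\xi,g_n\rangle$ converges too. By (3.10), $c=0$. Thus $\|V_np_n-w\|=\|p_n-w\|\to0$, and $z=w$.

*Step 5. Assertion (ii) holds.*

For $x\in X_n$, the projection of $x$ onto $w+a_n^\perp$ belongs to $X_n$. Therefore
$$P_{B_n'}V_nx=V_nP_{w+a_n^\perp}x\qquad(x\in X_n).\tag{3.13}$$
We claim that throughout block $n$ the run for $\{B_i'\}$ has the same record as the auxiliary run, and that its vectors are the images under $V_n$ of those of the auxiliary run.

This is true initially, because $V_1=I$ on $E_0$. Equal records lead to equal decisions, and each operation preserves the claim by (3.13) and because $V_n$ is a linear isometry. At the end of the block, the retained vectors of the auxiliary run lie in $F_n$, where $V_{n+1}=V_n$. So the claim passes to the next block.

Every output therefore has the form $V_nx$ for some $n$ and some $x\in S$. It satisfies
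$$\|V_nx-w\|=\|x-w\|\ge\|w-\xi\|\ge1-\varepsilon.$$
Finally, let $q=\sqrt2\,W(w-\xi,0)$. Then $\langle q,V_nx\rangle=\langle w-\xi,x\rangle=0$ for $x\in S$, whereas $\langle q,w\rangle=\|w-\xi\|^2>0$. All outputs lie in the weakly closed set $q^\perp$, which does not contain $w$. ∎

Theorems 3.3 and 3.10 together give the exact memory requirement.

**Corollary 3.11.** *Let $H_1$ be infinite-dimensional and let $m(n)\ge2$ for all $n$. Consider the GSCFPPs for nonexpansive operators with $\Omega\ne\emptyset$ in which both sequences satisfy (P), together with arbitrary contractions $f$. The following are equivalent.*

(a) *Some one-pass method with memory $m$ converges strongly to $w=P_\Omega f(w)$ for all these problems.*

(b) *Some one-pass method with memory $m$ has a weak cluster point in $\Omega$ for all those problems that also satisfy (R).*

(c) *$m(n)\to\infty$.*

*Proof.* Clearly (a) implies (b), and (b) implies (c) by Theorem 3.10. Assume (c). Choose the epochs so that $n_{k+1}-n_k\to\infty$ and $m(n)\ge k+1$ whenever $k\geq2$ and $n\ge n_k-1$. By Remark 3.5, the algorithm of Theorem 3.3 has memory $m$, and Theorem 3.3(ii) gives (a). ∎

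**Remark 3.12.** By Theorem 3.10, no choice of parameters in (1.2) allows (Z) to be weakened to (P) in [5, Theorem 3.3], even if the parameters are computed adaptively from inner products.

The lower bound does not cover randomized methods, methods that use coordinates in a basis, or methods that may call earlier operators again. It also concerns the full class of problems satisfying (P). We have not decided whether bounded memory suffices for the smaller class in Corollary 3.4.
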